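\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\title{In high dimensions, suitably glued lattices beat\\ random quantizers and lie near local optima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Most of the best known lattice quantizers are integer lattices, while the
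high-dimensional theory relies on random constructions. We show that integrality
still matters in high dimensions. In certain genera of even glued lattices with
bounded determinant, the normalized second moment of almost every lattice
oscillates around Zador's random-coding bound, with an explicit amplitude and
phase. In every sufficiently large dimension $n$, a suitable determinant gives a
relative gain above $0.929^n$, whereas a random lattice stays within $0.9^n$ of
the bound with high probability. Almost every lattice in this genus is
exponentially close to a locally optimal quantizer. Consequently, for large $n$,
the normalized second moment has at least $(n/29)^{n^2/4}$ inequivalent local
minima. The same bound holds for local maxima.
\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} \emph{lattice quantizer problem} asks which $n$-dimensional
lattice has the smallest normalized second moment (NSM)
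\cite[Ch.~2]{conway99splag}. The NSM governs the performance of a lattice in both
source coding and signal shaping \cite{zamir14book}.

The answer is known in dimensions two \cite{fejestoth59}, three \cite{barnes83},
and four \cite{liu26}. In moderate dimensions, candidates come from algebraic
constructions and from numerical descent \cite{agrell98,agrell24opt}. Agrell,
Pook-Kolb, and Allen \cite{agrell24glued} showed that \emph{gluing} two copies of
$E_6$ or of $D_6$ improves on the Coxeter--Todd lattice $K_{12}$, and they
suggested that gluing should succeed in other dimensions too. (Their lattices had
been found in another form by Kudryashov and Yurkov; see \cite{pookkolb24}.) Up to
scale, most record lattices are integer lattices, even when they emerge from an
unconstrained search. Exceptions occur in dimensions $9$, $13$, and $14$
\cite{pookkolb24}. Little is known about how many local optima such a search has
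to contend with. There is exactly one in dimension three \cite{barnes83}, and the
same is conjectured in dimension eight \cite{agrell98,agrell24opt}.

In high dimensions, the benchmark is Zador's bound $Z_n$, which is the NSM of a
codebook of independent random points \cite{zador82}. The best lattices have the
same limit $1/(2\pi e)$ \cite{zamir96}, and Ordentlich proved that a random
lattice comes within a factor $1+O(1/n)$ of the ball, and hence of $Z_n$
\cite{ordentlich25}. These results do not tell whether arithmetic structure
retains any advantage over randomness as $n$ grows.

In this paper, we prove that it does. In an even lattice, all squared distances
are even integers, and this periodicity resonates with the squared radius of the
typical quantization error. We compute the resonance asymptotically for a class
of genera of glued lattices with bounded determinant. Its relative size is
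$\rho^{n+o(n)}$, where $\rho\approx0.92925$, times an oscillating factor whose
sign can be chosen through the determinant. The effect is exponentially small, but
it is exponentially larger than the fluctuations of random lattices, and it
therefore dictates the local shape of the NSM. With the favorable sign, almost
every lattice of the genus sits in a well of its own. This yields
$n^{(1/4-o(1))n^2}$ inequivalent locally optimal quantizers, all better than
$Z_n$, in every sufficiently large dimension. The opposite sign yields local
maxima.

The proof builds on several known ideas. Conway and Thompson averaged over a genus
to obtain dense self-dual packings \cite[Ch.~II]{milnor73}. Sorting tuples of
lattice points by their linear relations is due to Rogers \cite{rogers55}, and
sieving with independent tuples of size proportional to $n$ is due to Schmidt
\cite{schmidt58}; see also \cite{kim16} and, for Narain lattices, \cite{mehra26}.
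Our sieve weights are Selberg's \cite{halberstam74}. For a different objective,
the Gaussian energy, local maxima among even unimodular lattices were found in
dimension $32$ in \cite{heimendahl23}.

\section{Lattice Fundamentals}\label{s:fund}

Vectors are rows. Let $L\subset\R^n$ be a lattice whose Voronoi region $\Omega$
has volume $V$, and let $D=V^2$ be its \emph{determinant.} The NSM and Zador's
bound are
\begin{align}
G(L)\triangleq\frac{1}{nV^{1+2/n}}\int_\Omega\|x\|^2\dd x,\qquad
Z_n\triangleq\frac{\Gamma(1+n/2)^{2/n}\,\Gamma(1+2/n)}{n\pi}.
\end{align}
Let $r_0$ be the radius of a ball of volume $V$, so that a ball of radius
$r(\lambda)\triangleq r_0\lambda^{1/n}$ has volume $\lambda V$. Let
$F_L(\lambda)$ be the fraction of space at distance more than $r(\lambda)$ from
$L$. Then
\begin{align}\label{e:GF}
\frac{G(L)}{Z_n}=\int_0^\infty F_L(\lambda)\dd\varpi(\lambda),\qquad
\dd\varpi(\lambda)\triangleq\frac{\lambda^{2/n-1}}{\Gamma(2/n)}\dd\lambda .
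\end{align}
Zador's bound corresponds to $F_L(\lambda)=e^{-\lambda}$.

Lattices are \emph{equivalent} if they differ by scaling and an orthogonal map.
Up to equivalence, the lattices near $L$ are
\begin{align}
L_H\triangleq Le^{-H/2},
\end{align}
where $H$ is a small matrix. Throughout, $H$ is symmetric and traceless, and
$\|H\|$ is its Frobenius norm. A lattice is \emph{locally optimal} if no
sufficiently close lattice has a smaller NSM.

The covering radius of $L$ is at most $n/2$ divided by the minimum distance of the
dual lattice $L^*$ \cite{banaszczyk93}. An integer lattice satisfies
$DL^*\subseteq L$, so its covering radius is at most $nD/2$.

We write $a\lesssim b$ for $a\le n^{O(1)}b$, where the exponent may depend on any
fixed parameters. The letter $C$ denotes constants that depend only on an upper
bound $D_0$ for $D$. The dimension is always assumed to be sufficiently large.

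\section{Genera of Glued Lattices}\label{s:genus}

A symmetric integer matrix is \emph{even} if its diagonal is even, and a lattice
is even if its Gram matrix is. We start from an $n$-dimensional product lattice
\begin{align}\label{e:L0}
L_0=E_8\times\cdots\times E_8\times M,
\end{align}
where $M$ is an even lattice of dimension between $0$ and $8$ and determinant
$D\le D_0$. The \emph{genus} of $L_0$ consists of the lattices that are isometric
to $L_0$ over the $p$-adic integers for every prime $p$. If $M$ is absent, these
are all even unimodular lattices of dimension $n$. By the Hasse--Minkowski
theorem, every $L$ in the genus can be positioned so that
$aL_0\subseteq L\subseteq(aL_0)^*$ for some integer $a$. Thus $L$ is obtained by
gluing the product $aL_0$, in the sense of \cite{agrell24glued}.

A genus has finitely many isometry classes. A \emph{random lattice of the genus}
is obtained by drawing a class with probability proportional to
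$1/|\mathrm{Aut}(L)|$ and applying a uniformly random orthogonal map. The sum of
the weights $1/|\mathrm{Aut}(L)|$ is the \emph{mass.} For bounded $D$, the local
factors in the mass formula \cite{conway88} have product at least $C^{-n}$, so the
mass is at least
\begin{align}\label{e:mass}
C^{-n}\pi^{-n(n+1)/4}\prod_{i=1}^n\Gamma(i/2)
=\Big(\frac{n}{2\pi e^{3/2}}\Big)^{n^2/4}e^{O(n\ln n)}
\ge\Big(\frac n{29}\Big)^{n^2/4}.
\end{align}

We identify a $k$-tuple of vectors with a $k\times n$ matrix $U$. For a rational
symmetric $k\times k$ matrix $R$, let $\nu(R)$ be the index of
$\{u\in\Z^k\colon uR\in\Z^k\}$ in $\Z^k$. Let the \emph{Gauss sum} $\omega(R)$ be
the mean of the periodic function $\exp(\ii\pi\tr(RUU^\T))$ over $U\in L_0^k$.
Both depend only on $R$ modulo integer matrices, and both equal $1$ if $R$ is an
integer matrix.

\begin{lemma}\label{l:gauss}
We have $|\omega(R)|\le\nu(R)^{-(n/2-4)}$. For $p>k+1$, we have
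$\sum_{R\bmod1}\nu(R)^{-p}\le\zeta(p-k)^k$.
\end{lemma}

\begin{proof}
The Gauss sum factors over the components of \eqref{e:L0}, and the factor of $M$
has modulus at most $1$. For $E_8$, expand the squared modulus as a mean over
pairs $(U,U+W)$ and average over $U$. Since $E_8$ is self-dual, only those $W$
with $RW\in E_8^k$ survive, and they have density $\nu(R)^{-8}$. This proves the
first claim.

The lattice that defines $\nu(R)$ has a unique basis
$d_ie_i+\sum_{l<i}c_{il}e_l$ with $0\le c_{il}<d_l$, and $\nu(R)=\prod d_i$. Given
the $d_i$, there are $\prod d_i^{k-i}$ such bases. Choose the entries $R_{il}$,
$l\le i$, in lexicographic order. The $i$th basis vector leaves at most $d_i$
values modulo $1$ for each. Hence at most $\prod d_i^k$ classes $R$ belong to
$(d_1,\dots,d_k)$, and the second claim follows.
\end{proof}

Let $k\le0.49n$ and let $T$ be an even positive definite $k\times k$ matrix.
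Siegel's theorem \cite{siegel35} states that, for a random lattice $L$ of the
genus,
\begin{align}\label{e:siegel}
\E\,\#\{U\in L^k\colon UU^\T=T\}=\mathfrak S(T)J(T),\qquad
J(T)=\frac{2^k\pi^{nk/2}(\det T)^{(n-k-1)/2}}{V^k\,\Gamma_k(n/2)}.
\end{align}
Here $\Gamma_k$ is the multivariate gamma function. The function $J$ is the
density of $UU^\T$ under the measure $\dd U/V^k$, in the coordinates $T_{ii}/2$
and $T_{il}$, $i<l$. The factor $\mathfrak S(T)$ is the product of the
corresponding $p$-adic densities. By orthogonality of characters,
$\mathfrak S(T)=\sum_{R\bmod1}\omega(R)e^{-\ii\pi\tr(RT)}$, which is at most $2$
by Lemma~\ref{l:gauss}. For continuous $\varphi$ with compact support, Poisson
summation over $T$ now gives
\begin{align}\label{e:mean}
\E\sum_{\substack{U\in L^k\\ \operatorname{rank}U=k}}\varphi(U)
=\sum_R\omega(R)\int\varphi(U)\,e^{-\ii\pi\tr(RUU^\T)}\frac{\dd U}{V^k},
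\end{align}
where $R$ runs over all rational symmetric matrices, provided that the right side
converges absolutely. Because $L$ is randomly rotated, $\varphi$ need not be
rotation invariant.

For a \emph{Haar-random} lattice of volume $V$, the same formula holds for all
$k<n$ with only the term $R=0$ \cite{rogers55}. The effect studied below comes
from the other terms.

\section{New Quantizers}\label{s:results}

Define the constants
\begin{align}
\beta\triangleq\sqrt{1-4/e^2},\qquad
\rho\triangleq\sqrt{\frac{2e^{\beta-1}}{1+\beta}},\qquad
\xi\triangleq-\frac{1-\beta}2+\frac{\ii}{e},\qquad
K\triangleq\frac{(1+\beta)\,\Gamma(2+2\xi)}{\sqrt\beta\,(1+\xi)^2}.
\end{align}
Numerically, $\rho=e^{-0.07338\ldots}\approx0.92925$ and
$K\approx1.8\,e^{-0.65\ii}$. The amplitude and phase of the resonance are
\begin{align}
\varepsilon_n\triangleq\frac{|K|\,\rho^n}{n\,(\pi nD)^{(1-\beta)/2}},\qquad
\theta_n\triangleq\frac{n+\ln(\pi nD)}{e}+\arg K .
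\end{align}
Put $\delta\triangleq e^{-n/1000}$. The first theorem describes the NSM on a whole
neighborhood of a typical lattice of the genus.

\begin{theorem}\label{t:main}
Fix $D_0$ and let $L$ be a random lattice of the genus of \eqref{e:L0}, with
$D\le D_0$. With probability $1-O(e^{-0.004n})$, simultaneously for all
$\|H\|\le\delta$,
\begin{align}\label{e:main}
\frac{G(L_H)}{Z_n}=1+u_n+v_n\|H\|^2
+O\big(n^3\varepsilon_n\|H\|^3+e^{-0.077n}\big).
\end{align}
The numbers $u_n$ and $v_n$ depend only on $n$ and $D$, and
\begin{align}\label{e:uv}
u_n=\varepsilon_n\big(\cos\theta_n+o(1)\big),\qquad
v_n=\varepsilon_n\big(\re[\xi(\xi+\tfrac12)e^{\ii\theta_n}]+o(1)\big).
\end{align}
\end{theorem}

For even unimodular lattices, $\theta_n$ advances by $16/e+o(1)\approx2\pi-0.40$
when $n$ increases by $16$. A random even unimodular lattice is therefore, with
high probability, better than $Z_n$ in infinitely many dimensions and worse in
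infinitely many others. Allowing a bounded determinant lets us choose the phase.

\begin{theorem}\label{t:optima}
For every sufficiently large $n$, there is a lattice \eqref{e:L0} with
$D\le2^{32}$ such that a random lattice $L$ of its genus satisfies, with
probability $1-O(e^{-0.004n})$,
\begin{align}\label{e:well}
G(L)<(1-0.929^n)Z_n,\qquad G(L_H)>G(L)\quad\text{for all }\|H\|=\delta .
\end{align}
For such an $L$, some $L_H$ with $\|H\|<\delta$ is locally optimal. The
neighborhoods $\{L_H\colon\|H\|\le\delta\}$ of different classes of the genus are
disjoint up to equivalence, and there are at least $(n/29)^{n^2/4}$ inequivalent
locally optimal lattices with NSM below $(1-0.929^n)Z_n$.

Another choice of \eqref{e:L0} gives, in the same way, at least $(n/29)^{n^2/4}$
inequivalent local maxima with NSM above $(1+0.929^n)Z_n$.
\end{theorem}

Typical lattices come nowhere near this gain.

\begin{theorem}\label{t:haar}
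There is a constant $c>0$ such that, for all sufficiently large $n$, a Haar-random
lattice satisfies $|G(L)/Z_n-1|\le0.9^n$ with probability at least $1-e^{-cn}$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{t:optima} from Theorem~\ref{t:main}]
Write $n=8m+t$ with $1\le t\le8$, and let $M$ have Gram matrix
$\diag(2,\dots,2,2^{a+1})$ of size $t$. As $a$ runs through $0,\dots,24$, the
phase moves in steps of $(\ln2)/e\approx0.255$. Some $a$ therefore brings it
within $0.13$ of $\pi$ modulo $2\pi$. Since
$\xi(\xi+\frac12)\approx-0.190+0.065\ii$, we get $u_n<-0.9\varepsilon_n$ and
$v_n>0.1\varepsilon_n$. The quantity
$\varepsilon_n\delta^2=e^{-(0.07538\ldots+o(1))n}$ dominates the error in
\eqref{e:main}, which proves \eqref{e:well}. The minimum of $G(L_H)$ over
$\|H\|\le\delta$ is then attained in the interior, and it is a local optimum.

Suppose that $L_H$ and $L'_{H'}$ are equivalent, with $L,L'$ in the genus and
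$\|H\|,\|H'\|\le\delta$. They have equal volumes, so a linear map within
$O(\delta)$ of an orthogonal map takes $L$ onto $L'$. The relevant vectors of $L$
generate $L$ and have length at most $nD$. The map changes their inner products by
$O(n^2\delta)<1$. These are integers before and after, so they are unchanged, and
$L$ and $L'$ are isometric. Finally, each class has weight at most $1/2$, and the
classes that satisfy \eqref{e:well} carry at least half of the mass. The count
follows from \eqref{e:mass}. For local maxima, bring the phase near $0$ instead.
\end{proof}

It remains to prove Theorems~\ref{t:main} and~\ref{t:haar}. By \eqref{e:GF}, we
need the probability that a ball is empty, with an error well below $\rho^n$.
Section~\ref{s:count} finds the first $0.48n$ moments of the number of lattice
points in one or two balls. Section~\ref{s:sieve} converts them into the mean and
variance of $F_{L_H}$. Section~\ref{s:nsm} evaluates the main term and makes the
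estimate uniform in $H$.

\section{Counting Lattice Points}\label{s:count}

\subsection{Patterns}

Fix $\|H\|\le1/n$ and $0\le\lambda\le0.1n$, and put $A=e^{-H}$. All estimates are
uniform in $H$ and $\lambda$. Let $\psi(y)$ equal $1$ for $y\le r(\lambda)^2$ and
$0$ for $y\ge r(\lambda)^2+e^{-n}$, and be linear in between.

We take either one or two independent, uniformly random translates of the same
random lattice $L$, and call them \emph{colors.} Each of their points $x$ is kept
independently with probability $\psi(xAx^\T)$. Let $\cX$ be the set of kept
points, $N=|\cX|$, and $\Lambda=\E N$. With $m\in\{1,2\}$ colors,
\begin{align}\label{e:soft}
|\Lambda-m\lambda|\lesssim e^{-n},\qquad
\big|\Pr(N=0)-\E\,F_{L_H}(\lambda)^m\big|\lesssim e^{-n},
\end{align}
because the shell where $0<\psi<1$ has volume $\lesssim e^{-n}$. All of $\cX$ lies
in the ball of radius $r_+\triangleq r(n)$ about the origin.

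Dependence of points will mean linear dependence over $\Q$. Almost surely, the
coefficients of every relation sum to zero on each color. The \emph{pattern} $\cP$
of an ordered tuple of $k$ distinct points records their colors and their
relations. Scanning the tuple from left to right selects a \emph{basis} of $j$
independent points, which we collect in a $j\times n$ matrix $U$. The other
$d=k-j$ points are $a_1U,\dots,a_dU$ with $a_l\in\Q^j$.

The \emph{height} of the point $a_lU$ is the length of the primitive integer
vector proportional to $(a_l,-1)$. The \emph{core} of $\cP$ consists of the points
that occur in some relation. Let $\cA=\Z^j+\sum_l\Z a_l$, let $q$ be the index of
$\Z^j$ in $\cA$, and let $P=I+\sum_la_l^\T a_l$. If $d$ and the heights are
bounded, so are $q$ and the size of the core. If $d=1$, then $q^2\det P$ is the
squared height.

Let $\cA_0\subset\cA$ consist of the vectors whose entries sum to zero on each
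color, and let the rows of $W$ be a basis of $\cA_0$. The group $\cA$ is the
direct sum of $\cA_0$ and one copy of $\Z e_i$ for each color present. A tuple
with pattern $\cP$ is thus specified by one point of each color present and by the
linearly independent lattice vectors $WU$. Averaging over the translates turns the
former into free integration variables, and \eqref{e:mean} applies to the latter.
The change of variables to $U$ has Jacobian $q^{-n}$. Hence the mean number of
tuples in $\cX$ with pattern $\cP$ is
\begin{align}\label{e:pattern}
\mu(\cP)=\sum_Rt(\cP,R),\qquad
t(\cP,R)\triangleq\frac{\omega(\hat R)}{q^n}\int e^{-\ii\pi\tr(RUU^\T)}
\prod_x\psi(xAx^\T)\,\frac{\dd U}{V^j}.
\end{align}
The product is over all $k$ points. The matrix $R=W^\T\hat RW$ runs over the
rational symmetric $j\times j$ matrices whose rows sum to zero on each color.
Absolute convergence is part of Lemma~\ref{l:tail}.

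Let $w(R)$ be the sum of $R_{il}^2$ over the pairs $i<l$ that are not both in the
core. We measure the size of a term by
\begin{align}
Y(R)\triangleq\nu(\hat R)^2\big(1+w(R)/4\big).
\end{align}

\subsection{Bounds for a single pattern}

\begin{lemma}\label{l:det}
Let $P\succeq I$ be a real symmetric $j\times j$ matrix, let $\kappa\ge1/4$, and
let $j+n/400\le p\le n$. Let $X$ be real symmetric, with each entry above the
diagonal summed over a fixed translate of $\kappa\Z$ and each diagonal entry
integrated over $\R$. Then
\begin{align}
\sum\int|\det(P+\ii X)|^{-p}\le(C/\sqrt n)^j(\det P)^{-p+(j+1)/2}.
\end{align}
\end{lemma}

\begin{proof}
We use induction on $j$. Let primes denote the leading blocks of size $j-1$, and
put $\gamma=\det P/\det P'\ge1$. The matrix
$B=\re(P'+\ii X')^{-1}=(P'+X'P'^{-1}X')^{-1}$ satisfies
\begin{align}\label{e:B}
0\prec B\preceq I,\qquad\det B=\det P'/|\det(P'+\ii X')|^2 .
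\end{align}
A unipotent congruence turns $P$ into $\diag(P',\gamma)$ and leaves $X'$
unchanged. It translates the off-diagonal part $b$ of the last row of $X$ by a
vector that depends only on $P$ and $X'$, and it translates $X_{jj}$. Afterward,
the Schur complement $\det(P+\ii X)/\det(P'+\ii X')$ has real part
$\gamma+bBb^\T$. Integrating its modulus to the power $-p$ over $X_{jj}$ gives at
most $Cn^{-1/2}(\gamma+bBb^\T)^{1-p}$.

Write $(1+y)^{1-p}=\E e^{-Sy}$, where $S$ is gamma distributed with shape $p-1$.
Poisson summation, the inequality $B/\gamma\preceq I$, and Poisson summation again
give
\begin{align*}
\sum_be^{-SbBb^\T/\gamma}
\le\det(B/\gamma)^{-1/2}\Big(\sum_{i\in\Z}e^{-S\kappa^2i^2}\Big)^{j-1}
\le\det(B/\gamma)^{-1/2}(1+64/S)^{j-1}.
\end{align*}
Since $\E S^{-i}\le(p-j)^{-i}$ for $i\le j-1$, the last factor has mean at most
$(1+64/(p-j))^{j-1}\le C$. By \eqref{e:B}, the last row thus contributes at most
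\begin{align*}
Cn^{-1/2}\gamma^{-p+(j+1)/2}(\det P')^{-1/2}|\det(P'+\ii X')| .
\end{align*}
The induction hypothesis for $(j-1,p-1)$ completes the proof.
\end{proof}

\begin{lemma}\label{l:tail}
If $1\le j\le0.49n$ and $j+n/400\le p\le n/2$, then
\begin{align}\label{e:tail}
\sum_RY(R)^{n/4-p/2}\,|t(\cP,R)|\le C^{dn}(Cn)^j(q^2\det P)^{-p+(j+1)/2}.
\end{align}
\end{lemma}

\begin{proof}
Put $\sigma=n/(2\pi r_+^2)=e+o(1)$. Fourier inversion of $e^{\pi\sigma y}\psi(y)$
gives
\begin{align*}
\psi(y)=\int e^{-\pi\sigma(1+\ii\tau)y}\hat\psi(\tau)\dd\tau,\qquad
\|\hat\psi\|_\infty\le e^{n/2},\qquad\|\hat\psi\|_1\le C^n .
\end{align*}
The last bound holds because $e^{\pi\sigma y}\psi(y)$ and its derivative have
$L^2$ norms at most $C^n$. Insert this in \eqref{e:pattern}, with variables
$\tau_i$ for the basis and $\tau'_l$ for the dependent points. Let
$\alpha_1,\dots,\alpha_n$ be the eigenvalues of $A$, whose product is $1$. The
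integral over $U$ is Gaussian, and its modulus is
\begin{gather*}
\sigma^{-nj/2}\prod_{i=1}^n|\det(P+\ii X_i)|^{-1/2}
\le\sigma^{-nj/2}\,\frac1n\sum_{i=1}^n|\det(P+\ii X_i)|^{-n/2},\\
X_i=\frac{R}{\alpha_i\sigma}+\diag(\tau)+\sum_l\tau_l'a_l^\T a_l .
\end{gather*}
We use $\|\hat\psi\|_\infty$ for the basis and $\|\hat\psi\|_1$ for the dependent
points. By Stirling's formula, each basis point contributes a factor
$e^{n/2}\sigma^{-n/2}/V\le Cn^{3/2}$.

If $Z$ is complex symmetric with $\re Z\succ0$ and $a$ is real, then
$\det(Z+a^\T a)/\det Z=1+aZ^{-1}a^\T$ has real part at least $1$. Hence
\begin{align*}
|\det(P+\ii X_i)|^2\ge\det(I+X_i^2)\ge1+\tr X_i^2\ge1+w(R)/4,
\end{align*}
where the last step uses $(\alpha_i\sigma)^2<8$. Together with
Lemma~\ref{l:gauss}, this gives
\begin{align*}
Y(R)^{n/4-p/2}|\omega(\hat R)|\,|\det(P+\ii X_i)|^{-n/2}
\le\nu(\hat R)^{-(p-4)}|\det(P+\ii X_i)|^{-p}.
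\end{align*}
Now sort the $R$ into classes modulo integer matrices. Within a class,
$\nu(\hat R)$ is constant and $R$ is determined by its off-diagonal entries. For
fixed $\tau'$, Lemma~\ref{l:det} therefore bounds the sum over the class and the
integral over $\tau$. The group $\cA_0$ has rank at most $j-1$ and contains
$\cA_0\cap\Z^j$ with index $q$. So each class of $\hat R$ modulo $1$ splits into
at most $q^j$ classes of $R$, and by Lemma~\ref{l:gauss} the sum of
$\nu(\hat R)^{-(p-4)}$ over the latter is at most $2q^j$. Since
$q^{j-n}\le q^{-2p+j+1}$, we obtain \eqref{e:tail}.
\end{proof}

For short tuples, a geometric bound is more convenient. Let $\Delta(\cP)\le1$ be
the maximum of $q^{-2}\det(UU^\T)$ over all $U$ for which all $k$ points lie in
the unit ball.

\begin{lemma}\label{l:short}
(a) For a fixed pattern, $\mu(\cP)\lesssim\Delta(\cP)^{n/2}$.
(b) If $d\ge1$, then $\Delta(\cP)\le0.65$.
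(c) Among patterns with heights at most $h_0$, $\Delta(\cP)\to0$ uniformly as
$d\to\infty$.
\end{lemma}

\begin{proof}
(a) Replace $\psi$ by the indicator of the ball of radius $r_+$, and use
\eqref{e:siegel} in place of \eqref{e:mean}. Consider the $j\times j$ Gram matrix
of the free points together with $WU$. Its entries are $O(n)$, and its determinant
is at most $r_+^{2j}\Delta(\cP)$. Its density, which is $J$ with $k=j$, is
therefore $\lesssim\Delta(\cP)^{n/2}$. We sum this density over $n^{O(1)}$ values
of the block $T$ belonging to $WU$, with weights $\mathfrak S(T)\le2$, and
integrate the other entries over a set of volume $n^{O(1)}$.

(b) If $q\ge2$, then $\Delta\le1/4$. Otherwise $a=a_1$ is an integer vector with
entry sum $1$ and is not a unit vector, so $\|a\|^2\ge3$. Apply
$\det S\le e^{\tr S-j}$ to $S=(I+\frac23a^\T a)UU^\T$, whose eigenvalues are
nonnegative. This gives $\det(UU^\T)\le e^{2/3}/3<0.65$.

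(c) Each $a_l$ has bounded support, and only boundedly many of them are supported
in a given bounded set. After renumbering, we can thus find $a_1,\dots,a_{d'}$,
with $d'\to\infty$, such that each $a_l$ involves a basis point $x_l$ that no
earlier one involves. Order the basis so that $x_l$ follows all other points
involved in $a_1,\dots,a_l$. Then $\det(UU^\T)$ is the product of the squared
distances from each basis point to the span of its predecessors.

Let $g_l$ be this distance for $x_l$, and let the coefficient of $x_l$ in $a_l$ be
$\pm b_l/c_l$ in lowest terms. We have $q\ge\prod c_l$ and
$g_l\le\min(1,c_l/b_l)$. So $\Delta\le\prod(g_l/c_l)^2$ at the maximizing $U$, and
$g_l/c_l\le1/2$ unless $b_l=c_l=1$. In that case, $a_lU=\pm x_l+y$, where $y$ is a
nontrivial combination of predecessors, and
$g_l^2\le\|{\pm x_l}+y/2\|^2\le1-\|y\|^2/4$. If $\|y\|\le\epsilon$, then some
basis point is within $h_0\epsilon$ of the span of the others. For every
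$\epsilon\in(0,1)$, it follows that
$\Delta\le\max\{(h_0\epsilon)^2,(1-\epsilon^2/4)^{d'}\}$.
\end{proof}

\subsection{Moments}

Let $\cF$ be the family of all patterns whose heights are at most $h_0$ and whose
$d$ lies in a fixed finite set. Let $m_k$ be the mean number of ordered $k$-tuples
in $\cX$ with pattern in $\cF$.

Call a point \emph{idle} in the term $t(\cP,R)$ if it is outside the core and its
row of $R$ is zero. Deleting an idle point replaces $\cA_0$ by a direct summand,
and it changes neither $q$ nor the Gauss sum. Its integral, summed over its color,
is $\Lambda$. Therefore
\begin{align}\label{e:cluster}
m_k=\sum_{s=0}^k\binom ks c_s\Lambda^{k-s},\qquad k\le0.49n,
\end{align}
where $c_s$ is the sum of all terms with pattern in $\cF$ that have $s$ points,
none of them idle.

\begin{lemma}\label{l:cluster}
For fixed $s$, we have $|c_s|\lesssim\sup_{\cP\in\cF}\Delta(\cP)^{n/2}$. For every
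$B>0$, there is an $s_0$ independent of $n$ such that
$\sum_{s_0<s\le0.49n}|c_s|/s!\le e^{-Bn}$.
\end{lemma}

\begin{proof}
Inverting \eqref{e:cluster} gives $c_s=\sum_k\binom sk(-\Lambda)^{s-k}m_k$, so the
first claim follows from Lemma~\ref{l:short}(a).

Let $s_1$ bound the size of the cores in $\cF$. A nonidle point outside the core
has a nonzero off-diagonal entry in its row of $R$, since the row sums to zero.
The matrix $\nu(\hat R)q^2R$ has integer entries. Every term of $c_s$ thus has
$w(R)\ge(s-s_1)/(2\nu(\hat R)^2q^4)$ and $Y(R)\ge(s-s_1)/(8q^4)$. For large $s_0$,
this exceeds any prescribed constant $Y_0$. There are $\lesssim2^s$ patterns with
$s$ points in $\cF$. If $d_1$ bounds $d$ on $\cF$, then \eqref{e:tail} with
$p=0.495n$ gives $|c_s|\lesssim C^{d_1n}(Cn)^sY_0^{-n/400}$. Divide by $s!$, sum
over $s$, and choose $Y_0$ large.
\end{proof}

Call a pattern \emph{tame} if $d\le d_0$ and all heights are at most $h_0$. Tame
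patterns account for the moments of $N$ to any exponential accuracy.

\begin{lemma}\label{l:tame}
For every $B>0$, there are constants $h_0,d_0$ and an event
$\cG\supseteq\{N=0\}$ of probability at least $1-e^{-Bn}$ with the following
properties. On $\cG$, all tuples of at most $0.481n$ points of $\cX$ are tame. If
$\cF$ is the family of tame patterns, then
\begin{align}\label{e:tame}
\Big|\E\Big[\binom Nk1_\cG\Big]-\frac{m_k}{k!}\Big|\le e^{-Bn},\qquad k\le0.481n .
\end{align}
\end{lemma}

\begin{proof}
Let $j_1=\lfloor0.485n\rfloor$. Call an independent subset of $\cX$ of size
$j\le j_1$ \emph{rich} if its span contains a point of $\cX$ of height above
$h_0$, or more than $d_0$ further points of $\cX$. Let $N_{\rm r}$ be the number
of rich sets. We first show that, for any $B'$, we can achieve
$\E N_{\rm r}\le e^{-B'n}$.

By \eqref{e:tail} with $d=1$ and $p=n/2$, the mean number of sets of the first
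kind is at most
\begin{align}\label{e:high}
\sum_{j\le j_1}\frac{C^n(Cn)^j}{j!}
\sum_{\substack{b\in\Z^{j+1}\\ \|b\|>h_0}}\|b\|^{-(n-j-1)}\le C^nh_0^{-n/100}.
\end{align}
Here we used $n-j-1\ge0.51n$ and
$\sum_{b\ne0}\|b\|^{-n/2}\le\sum_{i\ge1}(3i)^{j+1}i^{-n/2}\le C^n$. Fix $h_0$
large. Each remaining rich set, in any order, is the basis of a tuple with
$d=d_0+1$ and heights at most $h_0$. Apply \eqref{e:cluster} to this family. The
mean number of such sets is $\lesssim e^\Lambda\sum_{s\le0.49n}|c_s|/s!$. By
Lemmas~\ref{l:short}(c) and~\ref{l:cluster}, this is as small as required once
$d_0$ is large.

Let $\cG=\{N_{\rm r}=0,\ N\le C_1n\}$, where $C_1\ge2$. Let $I_j$ count the
independent $j$-subsets of $\cX$. If $j<j_1$, one that is not rich extends to an
independent $(j+1)$-subset in at least $N-j-d_0$ ways. When $N>C_1n$, we therefore
have $I_j\le N_{\rm r}+I_{j+1}/C_1$, and by iteration
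\begin{align}\label{e:large}
I_j\le2N_{\rm r}+C_1^{-0.003n}I_{j_1},\qquad j\le0.481n .
\end{align}
By \eqref{e:tail}, $\E I_{j_1}\le C^n$.

Let $T_k$ be the number of tame ordered $k$-tuples divided by $k!$, so that
$\E T_k=m_k/k!$. On $\cG$, it equals $\binom Nk$. Off $\cG$, it is at most
$2^{C_1n}N_{\rm r}$ if $N\le C_1n$. If $N>C_1n$, we use \eqref{e:large} and
$T_k\lesssim\sum_{j\le k}I_j$, which holds because an ordered basis belongs to
only $n^{O(1)}$ tame tuples. Choosing first $C_1$ and then $B'$ large gives
$\E[T_k1_{\cG^c}]\le e^{-Bn}$. This proves \eqref{e:tame}, and the case $k=0$
bounds $\Pr(\cG^c)$.
\end{proof}

\section{Empty Balls}\label{s:sieve}

Let $\mathcal E$ be the ellipsoid $xAx^\T\le r(\lambda)^2$, and define
\begin{align}
\Phi(\lambda,H)\triangleq V^{-2}\int_{\mathcal E}\int_{\mathcal E}
e^{\ii\pi\|x-y\|^2}\dd x\dd y .
\end{align}

\begin{proposition}\label{p:hole}
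For a random lattice of the genus, uniformly in $\|H\|\le1/n$ and
$0\le\lambda\le0.1n$,
\begin{align}
\E\big(F_{L_H}(\lambda)-e^{-\lambda}(1+\re\Phi(\lambda,H))\big)^2=O(e^{-0.165n}).
\end{align}
\end{proposition}

\begin{proof}
We first approximate the indicator $1_0$ of $\{0\}$ by polynomials. Let $\Pi$ be a
Poisson variable with mean $\Lambda$. Define the Charlier polynomials by
$\sum_ip_i(x)y^i=e^{\Lambda y}(1-y)^x$. Multiplying two generating functions shows
that the $p_i(\Pi)$ are orthogonal, with $\E\,p_i(\Pi)^2=\Lambda^i/i!$. Put
\begin{align*}
\ell=\lfloor0.24n\rfloor,\qquad Q(x)=\frac{p_\ell(x-1)}{p_\ell(-1)},\qquad
f_+(x)=Q(x)^2,\qquad f_-(x)=(1-x)Q(x)^2 .
\end{align*}
On the nonnegative integers, $f_-\le1_0\le f_+$ and $|f_\pm-1_0|\le xQ^2$. By
Markov's inequality, $p_\ell(-1)=e^\Lambda\Pr(\Pi\le\ell)\ge e^\Lambda/7$.
Moreover, $p_\ell(x+s)=\sum_i(-1)^i\binom sip_{\ell-i}(x)$ and
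$e^{-2\Lambda}\Lambda^i/i!\le2^{-i}$. Hence $\E\,Q(\Pi+s)^2=O(2^{-\ell})$ for each
fixed $s\ge1$. Using $\E[\Pi f(\Pi)]=\Lambda\E f(\Pi+1)$, we obtain
\begin{align}\label{e:selberg}
\E\,|f_\pm-1_0|(\Pi+s)\lesssim2^{-\ell}\qquad\text{for each fixed }s\ge0 .
\end{align}

Let $\nabla$ be the forward difference operator. The polynomials $f_\pm$ have
degree at most $2\ell+1\le0.481n$. Their coefficients $\nabla^kf_\pm(0)$ in the
basis $\binom xk$ are at most $C^n$ in modulus, since $|Q(x)|\le7\cdot2^x$ on the
nonnegative integers. Take $B$ large, and combine \eqref{e:tame},
\eqref{e:cluster}, and Lemma~\ref{l:cluster}. For the tame family and a constant
$s_0\ge12$, this gives
\begin{align*}
\E[f_\pm(N)1_\cG]
=\sum_{s\le s_0}\frac{c_s}{s!}\sum_{k\ge s}\nabla^kf_\pm(0)
\frac{\Lambda^{k-s}}{(k-s)!}+O(e^{-n})
=\sum_{s\le s_0}\frac{c_s}{s!}\,\E\,\nabla^sf_\pm(\Pi)+O(e^{-n}).
\end{align*}
The two left sides enclose $\Pr(N=0)$. We have $|c_s|\lesssim1$ and
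$\E\,\nabla^s1_0(\Pi)=(-1)^se^{-\Lambda}$. Since $0.24\ln2>0.166$,
\eqref{e:selberg} yields
\begin{align}\label{e:hole}
\Pr(N=0)=e^{-\Lambda}\sum_{s\le s_0}\frac{(-1)^sc_s}{s!}+O(e^{-0.166n}).
\end{align}

Next we discard small terms. By Lemmas~\ref{l:short}(b) and~\ref{l:cluster}, the
patterns with $d\ge1$ contribute $\lesssim0.65^{n/2}=O(e^{-0.21n})$. For $d=0$,
use \eqref{e:tail} with $p=n/200$. The terms with $Y(R)\ge2$ have total modulus
$\lesssim2^{-0.2475n}=O(e^{-0.17n})$. Only the integer matrices $R$ with
$w(R)\le3$ remain.

Let $S$ be the part of the sum in \eqref{e:hole} that these matrices give for one
color. It is real, by the symmetry $R\mapsto-R$. For two colors, the block of $R$
that links the colors has zero row sums and zero column sums. If it were nonzero,
it would have at least four nonzero entries, so it vanishes in all remaining
terms. Each of these terms is therefore a product of two one-color terms. Their
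sum differs from $S^2$ only by terms with $w(R)\ge4$, which we have just bounded.
By \eqref{e:soft},
\begin{align*}
\E\,F_{L_H}(\lambda)^m=(e^{-\lambda}S)^m+O(e^{-0.165n}),\qquad m=1,2,
\end{align*}
and hence $\E(F_{L_H}(\lambda)-e^{-\lambda}S)^2=O(e^{-0.165n})$.

In $S$, the empty term equals $1$. The terms with $w(R)=1$ have $s=2$ and
$\tr(RUU^\T)=\pm\|x_1-x_2\|^2$. They contribute $\re\Phi(\lambda,H)$, up to an
error $\lesssim e^{-n}$ caused by $\psi$. The other terms have $Y(R)\ge3/2$ and
contribute $\lesssim(3/2)^{-0.2475n}=O(e^{-0.1n})$.
\end{proof}

\section{The Second Moment}\label{s:nsm}

Define
\begin{align}
g(H)\triangleq\int_0^\infty e^{-\lambda}\re\Phi(\lambda,H)\dd\varpi(\lambda),
\qquad f_L(H)\triangleq\frac{G(L_H)}{Z_n}-1-g(H).
\end{align}
The function $F_{L_H}$ is nonincreasing and vanishes beyond the covering radius,
which is $O(n)$. So the range $\lambda>0.1n$ contributes $\lesssim F_{L_H}(0.1n)$
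to \eqref{e:GF}. It contributes $\lesssim e^{-0.1n}$ to $1+g(H)$, because
$|\Phi|\le\lambda^2$. Proposition~\ref{p:hole} and Minkowski's integral inequality
give
\begin{align}\label{e:L2}
\E\,f_L(H)^2\lesssim e^{-0.165n}\qquad\text{for each }\|H\|\le1/n .
\end{align}

\subsection{The resonance}

\begin{lemma}\label{l:res}
For $\|H\|\le\delta$, we have
$g(H)=u_n+v_n\|H\|^2+O(n^3\varepsilon_n\|H\|^3)$, with $u_n$ and $v_n$ as in
\eqref{e:uv}. On this ball, the derivatives of $g$ of any fixed order are
$\lesssim1$.
\end{lemma}

\begin{proof}
Put $\Psi(\lambda)=\Phi(\lambda,0)$, and let $y$ be uniform on the unit sphere.
Map $\mathcal E$ to a ball. The difference of two uniform points in a ball has a
uniform direction that is independent of its length. Hence
$\Phi(\lambda,H)=\E_y[t^{-n}\Psi(\lambda t^{n/2})]$, where $t=ye^Hy^\T$. It
follows that
\begin{align}\label{e:gh}
g(H)=\re\E_y\,h_n\big(n\ln(ye^Hy^\T)\big),\qquad
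h_n(\tau)\triangleq e^{-\tau-\tau/n}\int_0^\infty
\exp(-\lambda e^{-\tau/2})\Psi(\lambda)\dd\varpi(\lambda).
\end{align}
In polar coordinates,
\begin{align}\label{e:polar}
\Psi(\lambda)=\int_0^\lambda\!\!\int_0^\lambda
e^{\ii\pi(r(\lambda_1)^2+r(\lambda_2)^2)}\,
b_n\big(2\pi r(\lambda_1)r(\lambda_2)\big)\dd\lambda_1\dd\lambda_2,
\end{align}
where $b_n(x)=\E_ye^{\ii xy_1}=\Gamma(\eta+1)(2/x)^\eta J_\eta(x)$, with
$\eta=n/2-1$ and $J_\eta$ the Bessel function. Debye's expansion
\cite[Secs.~10.19--10.20]{dlmf} gives, uniformly for $0\le z\le0.9$,
\begin{align*}
b_n(\eta z)=(1+o(1))\frac{e^{\eta\chi(z)}}{(1-z^2)^{1/4}},\qquad
\chi(z)=\sqrt{1-z^2}-1-\ln\frac{1+\sqrt{1-z^2}}2 .
\end{align*}
Here $\chi(2/e)=2\ln\rho$ and $z\chi'(z)=\sqrt{1-z^2}-1$. In particular, $\chi$ is
concave as a function of $\ln z$. Stirling's formula gives
$2\pi r_0^2=(n+\ln(\pi nD))/e+o(1)$. The integrand of \eqref{e:polar} at
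$\lambda_1=\lambda_2=1$ is therefore
\begin{align*}
\Psi_0=(1+o(1))\frac{1+\beta}{2\sqrt\beta}\,\rho^ne^{\ii n/e}(\pi nD)^\xi .
\end{align*}
Divided by $\Psi_0$, the integrand tends pointwise to $(\lambda_1\lambda_2)^\xi$.
By concavity, its modulus is then at most $C(\lambda_1\lambda_2)^{-\gamma_n}$ for
$\lambda_1,\lambda_2\le n$, where $\gamma_n\to(1-\beta)/2<1$. For
$\lambda>n$, the bound $|\Psi|\le\lambda^2$ shows that the contribution to $h_n$
is negligible. Dominated convergence gives
$\Psi(\lambda)/\Psi_0\to\lambda^{2+2\xi}/(1+\xi)^2$ and
\begin{align*}
h_n(\tau)=\frac{2\Psi_0}{n}\Big(\frac{\Gamma(2+2\xi)}{(1+\xi)^2}e^{\xi\tau}
+o(1)\Big)=\varepsilon_ne^{\ii\theta_n}\big(e^{\xi\tau}+o(1)\big),
\end{align*}
uniformly on the complex disc $|\tau|\le0.1$. Since $h_n$ is analytic, this
relation can be differentiated near $0$. With \eqref{e:gh}, this proves the claim
about derivatives.

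Finally, $\E_y\,yHy^\T=0$, $\E_y\,yH^2y^\T=\|H\|^2/n$, and
$\E_y(yHy^\T)^2=2\|H\|^2/(n(n+2))$. Taylor expansion of \eqref{e:gh} gives
\begin{align*}
g(H)=\re h_n(0)+\frac n{n+2}\re\big(\tfrac12h_n'(0)+h_n''(0)\big)\|H\|^2
+O(n^3\varepsilon_n\|H\|^3),
\end{align*}
which proves \eqref{e:uv}.
\end{proof}

\subsection{Uniformity in the deformation}

The estimate \eqref{e:L2} concerns one $H$ at a time. A union bound is of no use,
because $H$ has about $n^2/2$ degrees of freedom. We show instead that the NSM is
almost a polynomial of bounded degree.

\begin{lemma}\label{l:poly}
There is a constant $k$ such that, with probability $1-O(e^{-0.004n})$, some
polynomial $p_L$ of degree at most $k$ satisfies
$|f_L(H)-p_L(H)|\lesssim e^{-0.078n}$ for all $\|H\|\le\delta$.
\end{lemma}

\begin{proof}
By Lemma~\ref{l:res}, $g$ is within $e^{-n}$ of a Taylor polynomial of bounded
degree. It thus suffices to approximate
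$nV^{2/n}G(L_H)=\E_z\min_{x\in L+z}xAx^\T$, where $z$ is uniform modulo $L$.

Put $\epsilon=\sqrt\delta$ and let $y$ be a standard Gaussian vector. Translating
$z$ by $\epsilon yA^{-1}$ does not change its distribution, so
\begin{align}\label{e:shift}
nV^{2/n}G(L_H)=\E_z\phi_z(H)+\epsilon^2\tr e^H,\qquad
\phi_z(H)\triangleq\E_y\min_{x\in L+z}\big(xAx^\T+2\epsilon xy^\T\big).
\end{align}
The trace term is handled by Taylor expansion, and $|\phi_z(H)|\lesssim1$ because
the covering radius is $O(n)$. Let $S_z$ consist of the points of $L+z$ whose
squared norm exceeds the smallest one by at most $\sqrt\epsilon$. If $\|y\|\le n$,
then the minimizer in \eqref{e:shift} has norm $O(n)$. For all $x$ of such norm,
the objective differs from $\|x\|^2$ by $\lesssim\epsilon$, so the minimizer lies
in $S_z$. Restricting the minimum to $S_z$ therefore changes $\phi_z$ by
$O(e^{-n})$.

Call $z$ \emph{regular} if $S_z=\{x_0,\dots,x_i\}$ is affinely independent with
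$i<m$, where $m$ is a large constant. The Gram matrix of the vectors $x_l-x_0$ is
then a positive definite \emph{integer} matrix of bounded size with entries
$\lesssim1$. Its determinant is at least $1$, so its least eigenvalue is at least
$n^{-O(1)}$. The restricted version of $\phi_z$ equals
\begin{align*}
x_0Ax_0^\T+\E_y\min_{0\le l\le i}
\big(x_lAx_l^\T-x_0Ax_0^\T+2\epsilon(x_l-x_0)y^\T\big).
\end{align*}
The second term is a Lipschitz function of the $i$ numbers
$x_lAx_l^\T-x_0Ax_0^\T$, convolved with a Gaussian of covariance at least
$\epsilon^2n^{-O(1)}I$. The derivatives of order $k$ in $H$ are hence
$\lesssim\epsilon^{-k}$. On $\|H\|\le\delta$, the Taylor remainder of order $k$ is
$\lesssim(\delta/\epsilon)^k=\epsilon^k$, which is below $e^{-n}$ for a large
constant $k$. Integrating the Taylor polynomials over the regular $z$ gives $p_L$,
with an error $\lesssim e^{-n}+\Pr_z(z\text{ is not regular})$.

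We bound the mean over $L$ of the last probability. Take $\cX$ with one color,
$H=0$, and $\lambda=0.1n$. By Proposition~\ref{p:hole}, $L+z$ misses the ball of
radius $r(0.09n)$ with probability $\lesssim e^{-0.0825n}$. Otherwise, $S_z$ lies
in the ball of radius $r(0.1n)-1/n$, and in particular in $\cX$. By
Lemmas~\ref{l:short} and~\ref{l:tame}, $\cX$ contains a dependent set of at most
$m+1$ points with probability $\lesssim0.65^{n/2}$.

In the remaining case, an irregular $z$ has $m+1$ independent points in that
smaller ball whose squared norms agree to within $\sqrt\epsilon$. To count these
tuples, translate $z$ once more, by a vector $y'$ uniform in the ball of radius
$1/n$. Before this translation, the tuple was an independent tuple of $\cX$, and
the mean number of those is $\lesssim1$. For each of them, the $m$ inner products
of $y'$ with the vectors $x_l-x_0$ have joint density $\lesssim1$, by the
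eigenvalue bound above. The squared norms thus agree with probability
$\lesssim\epsilon^{m/2}$, which is below $e^{-n}$ for large $m$.

In total, the irregular $z$ have mean measure $\lesssim e^{-0.0825n}$. Markov's
inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
By \eqref{e:L2}, Fubini's theorem, and Markov's inequality, with probability
$1-O(e^{-0.008n})$ we have $|f_L|\le e^{-0.078n}$ on at least half of the ball
$\|H\|\le\delta$. If Lemma~\ref{l:poly} also applies to $L$, then
$|p_L|\lesssim e^{-0.078n}$ on the same set.

The Remez inequality of Brudnyi and Ganzburg \cite{brudnyi73} states that a
polynomial $p$ of degree $k$ on a convex body $\mathcal K\subset\R^{n'}$ satisfies
$\sup_{\mathcal K}|p|\le(4n'|\mathcal K|/|\mathcal K'|)^k\sup_{\mathcal K'}|p|$
for every measurable $\mathcal K'\subseteq\mathcal K$ of positive volume. Here
$n'\le n^2$ and $k$ is constant. Hence $|p_L|$, and with it $|f_L|$, is
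$\lesssim e^{-0.078n}$ on the whole ball. Lemma~\ref{l:res} now gives
\eqref{e:main}.
\end{proof}

\subsection{Haar-random lattices}

\begin{proof}[Proof of Theorem~\ref{t:haar}]
We repeat Sections~\ref{s:count} and~\ref{s:sieve} with $V=1$ and $H=0$. Only
$R=0$ occurs in \eqref{e:pattern}, and the formula is valid for all $j<n$. Thus
\eqref{e:cluster} holds for all $k<n$, and $c_s=0$ once $s$ exceeds the size of
the largest core. Lemma~\ref{l:short} is unchanged, with an integral in place of
the sum over $T$.

Lemma~\ref{l:tail} is replaced by two bounds. The first is $\E I_j=\Lambda^j/j!$.
The second uses the inequality
$\|f_1*\dots*f_j\|_\infty^{-2/n}\ge e^{-1}\sum_i\|f_i\|_\infty^{-2/n}$ for
probability densities on $\R^n$ \cite{bobkov14}. If the rows of $U$ are
independent and uniform in a centered ball, it shows that $aU$ lies in that ball
with probability at most $(e/\|a\|^2)^{n/2}$. A pattern with $d=1$ and primitive
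relation $b$ therefore has
\begin{align*}
\mu(\cP)\le n^jq^{-n}\min\{1,(e/\|a\|^2)^{n/2}\}\le C^nn^j\|b\|^{-n}.
\end{align*}
With the exponent $n$ in place of $n-j-1$, the bound \eqref{e:high} holds for
$j_1=\lfloor0.65n\rfloor$. Lemma~\ref{l:tame} then holds for $k\le0.641n$.

We may now take $\lambda\le0.13n$ and $\ell=\lfloor0.32n\rfloor$ in the sieve, and
then $2^{-\ell}\le0.65^{n/2}$. The only term with $d=0$ and no idle point is the
empty one. So $\E(F_L(\lambda)-e^{-\lambda})^2\lesssim0.65^{n/2}$.

The dual of $L$ is also Haar-random. It has a nonzero vector of norm below $1$
with probability at most the volume of the unit ball, which is less than $e^{-n}$.
Outside this event, the covering radius of $L$ is at most $n/2$, and the argument
for \eqref{e:L2} shows that $G(L)/Z_n-1$ has mean square $\lesssim0.65^{n/2}$
there. Since $\sqrt{0.65}<0.9^2$, Markov's inequality proves the theorem.
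\end{proof}

\section{Conclusions}

Gluing produces quantizers that beat both random codebooks and typical lattices in
every sufficiently large dimension. The gain comes from the evenness of squared
distances, so no particular choice of glue within the genus is needed. The same
mechanism gives the NSM superexponentially many local minima and local maxima, in
contrast with the single local optimum in dimension three.

The theorems are asymptotic. We have not computed the dimension from which they
apply, and they set no record in any specific dimension. We also do not claim that
the glued lattices are themselves locally optimal, or that the nearby local optima
are global.

Two numerical observations, which are not consequences of the theorems, suggest
that the resonance is already at work in low dimensions. First, for $D=1$, the
leading term $\varepsilon_n\cos\theta_n$ is about $-7\,\%$ at $n=8$ and $+1.7\,\%$
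at $n=16$. The actual values of $G/Z_n-1$ are $-10\,\%$ for $E_8$ and $+1.6\,\%$
for $E_8\times E_8$. Second, since $\theta_n=2\pi r_0^2+\arg K+o(1)$, the most
favorable phase occurs when $r_0^2$ has fractional part near $0.60$. In their
standard even scalings, the lattices $A_2$, $D_4$, $E_6$, $E_8$, $K_{12}$,
$\Lambda_{16}$, and $\Lambda_{24}$ have $r_0^2\approx0.55$, $0.64$, $0.69$,
$0.70$, $1.65$, $1.69$, and $1.68$.

One question is left open: does any family of quantizers improve on Zador's bound
by exponentially more than $\rho^n$?

\end{document}
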